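# Total variation asymptotics for the $L_\infty$ estimator in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For bounded noise and a fixed number $p$ of covariates, Knight showed that the $L_\infty$ (Chebyshev) estimator converges weakly to the solution of a Poisson linear program. We bound the total variation error of this approximation for every $n$ and $p$, assuming that the noise has a density and breaking ties lexicographically. Suppose that the density behaves like a multiple of $y^{\alpha-1}\{1+O(y^\delta)\}$ at distance $y$ from each endpoint, and that the covariates are i.i.d. and satisfy a moment comparison. Then the error is $O\{p/n+\sqrt p\,(p/n)^{\delta/\alpha}\}$. When the remainder has exact order $y^\delta$, with the same sign at both endpoints, and $p/n$ is small, this rate is attained for the standard normalization. The approximation is then valid if and only if $p=o(n^{2\delta/(\alpha+2\delta)})$. For uniform noise and Gaussian covariates, it breaks down when $p$ is of order $n/\sqrt{\log n}$. We also give an upper bound for fixed designs.

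*Key words:* $L_\infty$ estimator, Poisson processes, linear programming, total variation, growing dimension.

## 1 Introduction

We study the linear model

$$Y_i=x_i^T\beta+\varepsilon_i\quad(i=1,\dots,n),$$

where $x_i\in\mathbb R^p$ and the $\varepsilon_i$ are i.i.d. on an interval $(-\gamma_0,\gamma_0)$. An intercept is allowed but not required. The $L_\infty$ estimator $\hat\beta_n$ minimizes $\max_i|Y_i-x_i^T\phi|$ over $\phi$, and $\hat\gamma_n$ denotes the minimum.

Theorem 1 of Knight (2020) states that, for fixed $p$ and noise that is regularly varying with index $\alpha$ at both endpoints, the normalized pair $(\hat\beta_n,\hat\gamma_n)$ converges weakly to the solution of a linear program with Poisson constraints. Yi and Neykov (2024) point out that the rate of this convergence is unknown and that the role of the dimension is hard to extract from it. They prove finite-sample bounds on the estimation error for uniform noise, and Compton and Schramm (2026) prove a lower bound of order $p/n$ for that problem with Gaussian covariates. Ivanov *et al.* (2015) obtain limit theorems for the extreme residuals. None of these works measures the accuracy of Knight's approximation or extends it to growing $p$.

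Let $\Delta_n$ be the total variation distance between the law of the normalized estimator and that of the Poisson solution, and put $k=p+1$. Assuming that the noise has a density, we prove the following.

- For every i.i.d. design that spans $\mathbb R^p$ and has a finite $\alpha$-th moment, $\Delta_n\le 15k/n+5\sqrt\eta$, where $\eta$ is an explicit Hellinger term (Theorem 1).
- Under a second-order condition with exponent $\delta$ on the density and a moment comparison for the design, $\Delta_n\le C\{k/n+\sqrt k\,(k/n)^{\delta/\alpha}\}$ (Theorem 2). If the second-order term has exact order and one sign, and $k/n$ is small, the bound truncated at 1 is sharp up to constants (Theorem 3).
- For uniform noise and sub-Gaussian designs, $\Delta_n\sim k/(n\sqrt{2\pi e})$ when $k\to\infty$ and $k\le cn/\sqrt{\log n}$. For Gaussian designs this range is optimal up to the constant (Theorem 4).
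- For fixed designs there is an analogous upper bound with $k^2/n$ in place of $k/n$ (Theorem 5). Under a density version of Knight's conditions and uniqueness of the limit, his theorem holds in total variation (Corollary 1).

Our lower bounds concern i.i.d. designs and the standard normalization. We do not claim that the bound for fixed designs is sharp.

## 2 Preliminaries

Fix $\alpha>0$, $0<\kappa<1$ and $a_n>0$. Put $\kappa_1=\kappa$, $\kappa_{-1}=1-\kappa$ and $\kappa_*=\min(\kappa,1-\kappa)$. A *constraint* is a triple $z=(s,x,t)\in\{\pm1\}\times\mathbb R^p\times(0,\infty)$. It stands for the following inequality in $\theta=(w,u)\in\mathbb R\times\mathbb R^p$:

$$\ell_z(\theta):=w+s\,x^Tu\le t .$$

Observation $i$ supplies the two constraints $(s,x_i,a_n(\gamma_0+s\varepsilon_i))$, $s=\pm1$, and

$$\hat\theta_n=\big(a_n(\gamma_0-\hat\gamma_n),\ a_n(\hat\beta_n-\beta)\big)$$

maximizes $w$ subject to these $2n$ constraints.

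Ties can persist in the limit. For $x=(1,\pm1)^T$, as in Knight's Example 2(c), the program splits into two location problems. Only one of them determines $w$, so the solution is not unique. We therefore always take the lexicographically largest feasible $\theta$, which amounts to choosing the lexicographically largest $L_\infty$ estimate. If the design has rank less than $p$, we set $\hat\theta_n=\dagger$, a point outside $\mathbb R^k$.

The basic assumptions are as follows.

**(B1)** The $\varepsilon_i$ are i.i.d. with a density $f$ that vanishes outside $(-\gamma_0,\gamma_0)$.

**(B2)** The $x_i$ are i.i.d. and independent of the noise. Their law $\mu$ is not concentrated on a proper subspace, and $\int\|x\|^\alpha\mu(dx)<\infty$.

Let $\Pi$ be a Poisson process of constraints with mean measure

$$\nu(\{s\}\times dx\times dt)=\kappa_s\,\mu(dx)\,\alpha t^{\alpha-1}dt,$$

and let $\Theta=(W,U)$ be the lexicographic maximum subject to $\Pi$. Then $(U,-W)$ is the limit $(U,V)$ of Knight's Theorem 1. Write $P_n$ and $Q$ for the laws of $\hat\theta_n$ and $\Theta$, and put

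$$\Delta_n=d_{TV}(P_n,Q)=\sup_A|P_n(A)-Q(A)|.$$

The $2n$ sample constraints have mean measure $r\nu$, where

$$r(z)=r_n(s,t)=\frac{n\,f\big(s(t/a_n-\gamma_0)\big)}{a_n\kappa_s\alpha t^{\alpha-1}} .$$

Let $S(\theta)=\{z:t<\ell_z(\theta)\}$ be the set of constraints that $\theta$ violates, and define

$$\Lambda(\theta)=\nu(S(\theta)),\qquad T(\theta)=\int_{S(\theta)}r\,d\nu,\qquad h(\theta)=\int_{S(\theta)}(\sqrt r-1)^2d\nu .$$

We set $\Lambda(\dagger)=T(\dagger)=\infty$. We also write

$$I_q(\theta)=\sum_{s=\pm1}\kappa_s\int(w+sx^Tu)_+^q\,\mu(dx),$$

so that $\Lambda=I_\alpha$. For $w\ge0$,

$$\kappa_*\int(w+|x^Tu|)^q\,d\mu\le I_q(\theta)\le\int(w+|x^Tu|)^q\,d\mu .\tag{1}$$

Call a $k$-tuple $b=(z_1,\dots,z_k)$ *admissible* if the forms $\ell_{z_j}$ are linearly independent and the point $\theta_b$ at which all $k$ constraints are active is the lexicographic maximum subject to them. Admissibility depends only on the pairs $(s_j,x_j)$. The first coordinate of $\theta_b$ is positive, since the origin is strictly feasible.

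An admissible tuple taken from a collection of constraints is a *basis* of that collection if all the other members hold strictly at $\theta_b$. In that case $\theta_b$ is the lexicographic maximum for the collection, so a basis is unique up to order. We order it at random.

For $n>k$, let

$$M(y)=\frac{n!}{(n-k)!\,n^k}\Big(1-\frac yn\Big)_+^{n-k}e^y\quad(y\ge0).$$

Let $G$ be the Gamma$(k,1)$ distribution function, and let $B$ be the distribution function of $n$ times a Beta$(k,n-k+1)$ variable. Then $dB=M\,dG$. Both laws have mean in $[k-1,k]$ and variance at most $k$.

**LEMMA 1.** *Assume (B1) and (B2).*

*(a) Almost surely $\Pi$ has a basis. Its law on admissible tuples is $\bar Q(db)=e^{-\Lambda(\theta_b)}\nu^k(db)/k!$, and $\Lambda(\Theta)$ has distribution $G$.*

*(b) Let $\rho\ge0$ be $\nu$-integrable on every $S(\theta)$, and put*

$$L_\rho(b)=\prod_{j=1}^k\rho(z_j)\,\exp\Big\{-\int_{S(\theta_b)}(\rho-1)\,d\nu\Big\}.$$

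*Then $\int L_\rho\,d\bar Q\le1$.*

*(c) Let $n>k$. On the event that the design has full rank, the sample almost surely has a basis. Its (possibly defective) law has density $L_r(b)M(T(\theta_b))$ with respect to $\bar Q$.*

*Proof.* For each $R$, the process $\Pi$ has finitely many points with $t\le R(1+\|x\|)$. Its feasible set is therefore locally a polyhedron and contains a neighbourhood of $0$. The pairs $(s,x)$ in $\Pi$ are dense in $\{\pm1\}\times\operatorname{supp}\mu$. A recession direction with $w\ge0$ thus satisfies $w+|x^Tu|\le0$ on $\operatorname{supp}\mu$, and so is zero. Hence the lexicographic maximum exists.

This maximum is an extreme point, so $k$ linearly independent constraints are active there. Because $t$ has a density, almost surely no other constraint is active. Near $\Theta$, the feasible set then coincides with the cone defined by these $k$ constraints, so they form a basis.

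By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), the possibly defective law of the basis of a Poisson process with mean measure $\rho\nu$ is

$$\frac1{k!}\prod_j\rho(z_j)\exp\Big\{-\int_{S(\theta_b)}\rho\,d\nu\Big\}\nu^k(db).$$

This gives the formula for $\bar Q$, as well as (b). Multiplying every $t_j$ by $y^{1/\alpha}$ multiplies $\nu^k$ by $y^k$ and $\Lambda(\theta_b)>0$ by $y$. Therefore $\Lambda(\Theta)$ has density proportional to $y^{k-1}e^{-y}$.

For (c), we have $\hat\gamma_n>0$ almost surely, since $n>p$. That is, $w<a_n\gamma_0$ at the solution. For the two constraints of one observation, the values of $t$ sum to $2a_n\gamma_0$ and the linear forms sum to $2w$. So if $w<a_n\gamma_0$, at most one of the two is active or violated. The active constraints thus come from distinct observations, and as before they form a basis.

For $w<a_n\gamma_0$, an observation satisfies both of its constraints strictly with probability $1-T(\theta)/n$. For $w\ge a_n\gamma_0$, we have $T(\theta)\ge n$. Summing over the observations that supply the basis gives the law

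$$\binom nk\prod_j\frac{r(z_j)}n\Big(1-\frac{T(\theta_b)}n\Big)_+^{n-k}\nu^k(db).\tag{2}$$

Dividing by $\bar Q$ proves (c). $\square$

**LEMMA 2.** *For $n>k$ and $y\ge0$,*

$$1-\frac{(y-k)^2}{n-k}\le M(y)\le\exp\Big\{\frac k{2(n-k)}-\frac{(y-k)^2}{2n}\Big\}.\tag{3}$$

*If $n\ge6k$, there is an absolute constant $c>0$ such that*

$$\omega\{B(y)-G(y)\}\ge ck/n\quad\text{for }y=k+1.2\,\omega\sqrt k,\ \ \omega=\pm1,\tag{4}$$

*and $B'(y)\ge c/\sqrt k$ for $|y-k|\le1.3\sqrt k$.*

*Proof.* We have $M(k)=J_n/J_{n-k}$, where $J_m=m!\,e^m/m^m$. Since $J_m$ increases and $J_m/\sqrt m$ decreases, $1\le M(k)\le\{n/(n-k)\}^{1/2}$. For $y<n$ and $\xi=(y-k)/(n-k)$,

$$\frac{M(y)}{M(k)}=\{(1-\xi)e^\xi\}^{n-k}=\exp\Big\{-\int_k^y\frac{t-k}{n-t}\,dt\Big\}.\tag{5}$$

The last expression gives the upper bound in (3). For $|\xi|<1$, the lower bound follows from $(1-\xi)e^\xi\ge1-\xi^2$ and Bernoulli's inequality. For $|\xi|\ge1$ it is trivial.

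If $n\ge6k$, then (3) gives $M(y)\le e^{-0.12k/n}$ for $|y-k|\ge1.2\sqrt k$, and $M(y)\ge1/2$ for $|y-k|\le1.3\sqrt k$. Uniformly in $k\ge2$, the $G$-probability of each tail beyond $k\pm1.2\sqrt k$ is bounded below, and $G'\ge c/\sqrt k$ on $|y-k|\le1.3\sqrt k$. Both claims now follow from $dB=M\,dG$. $\square$

Several of these tools have a history. Summation over bases is used for regression quantiles by Koenker and Bassett (1978), and for extreme linear programming estimators by Smith (1994) and Knight (2001); see also Chernozhukov (2005). The formula for $\bar Q$ underlies Knight's limiting density and is an instance of the theory of Last and Molchanov (2022). Gamma laws for stopping sets are developed by Zuyev (1999). The Beta law for violation probabilities is due to Campi and Garatti (2008), and Garatti and Campi (2009) apply it to $L_\infty$ regression.

The rate in Theorem 2 has the same form as the known rate for the joint law of the $k$ largest order statistics (Reiss, 1989; Falk and Marohn, 1993). That result does not apply directly, because the basis need not consist of the $k$ most extreme errors. We instead compare the two intensities only on the random set $S(\Theta)$. This avoids any localization of the estimator.

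## 3 Total variation bounds for i.i.d. designs

From now on, $E$ refers to the basis of $\Pi$. Under $E$, the functions $\Lambda$, $T$ and $h$ are evaluated at $\Theta$. Put

$$\eta=E(1-e^{-h})\le E\min(1,h).$$

**THEOREM 1.** *Assume (B1) and (B2). For all $n$ and $p$, and any choice of $\alpha$, $\kappa$ and $a_n$,*

$$\Delta_n\le\frac{15(p+1)}n+5\sqrt\eta .$$

*Proof.* We may assume that $n\ge15k$. By Lemma 1(c) and the inequality $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$,

$$\Delta_n\le E\{1-L_rM(T)\}_+\le E(1-L_r)_++E\{1-M(T)\}_+ .\tag{6}$$

To bound the first term, put $\sigma=\sqrt r$ and $\varphi=\min\{(\sigma-1)^2,1\}$. Since $L_{1+\varphi}\ge e^{-h}\{1+\sum_j\varphi(z_j)\}$, Lemma 1(b) gives

$$E\Big[e^{-h}\sum_j\varphi(z_j)\Big]\le\eta .\tag{7}$$

Next take the reflected intensity $\rho=(2-\sigma)_+$. Treating $\sigma\le2$ and $\sigma>2$ separately, we find that

$$\sigma\rho=1-\varphi,\qquad\tfrac12(\sigma^2-1)+\rho-1\le(\sigma-1)^2 .$$

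Consequently

$$\sqrt{L_r}\,L_\rho\ge Z:=e^{-h}\prod_j\{1-\varphi(z_j)\}.$$

Here $0\le Z\le1$, and $E(1-Z)\le2\eta$ by (7). The arithmetic–geometric mean inequality gives $\sqrt{L_r}+L_\rho\ge2\sqrt Z\ge2Z$. Since $EL_\rho\le1$, it follows that $E\sqrt{L_r}\ge1-4\eta$.

Write $d=E(1-L_r)_+$. By the Cauchy–Schwarz inequality and $EL_r\le1$,

$$(E\sqrt{L_r})^2\le E\min(L_r,1)\,E\max(L_r,1)\le(1-d)(1+d).$$

Hence $d^2\le2(1-E\sqrt{L_r})$, and so

$$E(1-L_r)_+\le\sqrt{8\eta}.\tag{8}$$

For the second term of (6), the triangle inequality in $L^2(S(\Theta),\nu)$ gives $|\sqrt T-\sqrt\Lambda|\le\sqrt h$. Thus $|T-\Lambda|\le1+2\sqrt\Lambda$ on $\{h\le1\}$. As $\Lambda$ has mean and variance $k\ge2$, Minkowski's inequality yields

$$E[(T-k)^2;\,h\le1]\le(3\sqrt k+1)^2\le14k .$$

Also $Q(h>1)\le\eta/(1-e^{-1})\le2\sqrt\eta$. By (3),

$$E\{1-M(T)\}_+\le\frac{14k}{n-k}+2\sqrt\eta\le\frac{15k}n+2\sqrt\eta .$$

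Adding (8) completes the proof. $\square$

To obtain a rate, we impose two further conditions. Write $\|\cdot\|_q$ for the $L^q(\mu)$ norm (a quasi-norm if $q<1$).

**(B3)** There are positive constants $\lambda,\delta,y_0,K_1$ such that, for $s=\pm1$ and $y>0$,

$$f(s(y-\gamma_0))=\lambda\kappa_s\alpha y^{\alpha-1}\{1+d_s(y)\},$$

with $|d_s(y)|\le K_1y^\delta$ for $y\le y_0$. The normalization is $a_n=(\lambda n)^{1/\alpha}$.

**(B4)** With $q=\alpha+2\delta$, we have $\|x^Tu\|_q\le K\|x^Tu\|_\alpha$ for all $u$.

Condition (B4) is invariant under invertible linear transformations of the covariates. It holds with $K$ independent of $p$ when $x=(1,x')$ and $x'$ is log-concave, by Borell's lemma. By Rosenthal's inequality, the same is true when $x'$ has independent standardized coordinates with bounded moments of order $\max(q,4)$. This includes discrete designs.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $f$, $\delta$ and $K$. Define

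$$R_n=\min\Big\{1,\ \frac kn+\sqrt k\Big(\frac kn\Big)^{\delta/\alpha}\Big\}.$$

**THEOREM 2.** *Under (B1)–(B4), $\Delta_n\le CR_n$ for all $n$ and $p$. In particular, if $f$ and $K$ are fixed, then $\Delta_n\to0$ whenever $p=o(n^{2\delta/(\alpha+2\delta)})$.*

*Proof.* By (1) and (B4),

$$I_q(\theta)\le C\Lambda(\theta)^{q/\alpha}\quad(w\ge0).\tag{9}$$

Under (B3), $r(z)=1+d_s(t/a_n)$. For all $y>0$,

$$\int_0^y\big(\sqrt{1+d_s(t)}-1\big)^2\alpha t^{\alpha-1}dt\le Cy^{\alpha+2\delta}.$$

For $y\le y_0$ this follows from the bound on $d_s$. For $y>y_0$ it holds because the integral is at most $(\lambda\kappa_s)^{-1}+y^\alpha$. Integrating over $(s,x)$ gives

$$h\le Ca_n^{-2\delta}I_{\alpha+2\delta}\le C\Lambda(\Lambda/n)^{2\delta/\alpha}.$$

The moments of $G$ now give $\eta\le Ck(k/n)^{2\delta/\alpha}$, and Theorem 1 applies. $\square$

## 4 Dimension issues

We now show that the rate $R_n$ cannot be improved when the remainder in (B3) is really present.

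**(B5)** For some $\omega\in\{\pm1\}$ and $K_2>0$, we have $\omega d_s(y)\ge K_2y^\delta$ for $s=\pm1$ and $0<y\le y_0$.

We first need the law of $T(\hat\theta_n)$. The proof below uses the moment argument of Campi and Garatti (2008), with an extra step for designs that are not in general position.

**LEMMA 3.** *Assume (B1), (B2) and $n>k$, and let $v_0=\inf_{u\ne0}\mu\{x:x^Tu\ne0\}$. Then $P_n(T\le y)=B(y)$ for $y<nv_0$.*

*Proof.* Restrict the finite measure $\prod_j\{r(z_j)/n\}\,\nu^k(db)$ to admissible $b$ with $T(\theta_b)<n$. Let $\tau$ be its image under $b\mapsto T(\theta_b)/n$. The argument leading to (2), applied to a sample of size $m>k$ with $a_n$ unchanged, shows that

$$\binom mk\int(1-v)^{m-k}\tau(dv)=P(x_1,\dots,x_m\text{ span }\mathbb R^p).$$

The right side differs from 1 by at most $\binom m{p-1}(1-v_0)^{m-p+1}$. If $\tau(dv)$ is replaced by $kv^{k-1}dv$ on $[0,1]$, the left side equals 1.

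Let $\chi$ be the image of the signed measure $\tau(dv)-kv^{k-1}dv$ under $v\mapsto1-v$. We have shown that the $j$-th moment of $\chi$ is $O((1-v_0)^j)$ as $j\to\infty$. The Stieltjes transform of $\chi$ therefore extends analytically to the exterior of the disc of radius $1-v_0$. By Stieltjes inversion, $\chi$ vanishes on $(1-v_0,1]$. Thus $\tau(dv)=kv^{k-1}dv$ on $[0,v_0)$, and (2) gives the result. $\square$

**THEOREM 3.** *Assume (B1)–(B5). There is a constant $c_0>0$, depending only on $f$, $\delta$ and $K$, such that*

$$cR_n\le\Delta_n\le CR_n\quad\text{whenever }k\le c_0n.$$

*Along sequences with $k\le c_0n$ and with $f$ and $K$ fixed, $\Delta_n\to0$ if and only if $p=o(n^{2\delta/(\alpha+2\delta)})$. If instead $p/n^{2\delta/(\alpha+2\delta)}\to\infty$, then $\Delta_n\to1$.*

*Proof.* By (B5) for $y\le y_0$, and by the crude bound in the proof of Theorem 2 for $y>y_0$,

$$\omega\int_0^yd_s(t)\,\alpha t^{\alpha-1}dt\ge cy^{\alpha+\delta}-Cy^{\alpha+2\delta}\quad(y>0).$$

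Integrating over $(s,x)$ gives

$$\omega(T-\Lambda)\ge ca_n^{-\delta}I_{\alpha+\delta}-Ca_n^{-2\delta}I_{\alpha+2\delta}.$$

Jensen's inequality gives $I_{\alpha+\delta}\ge\Lambda^{1+\delta/\alpha}$. Together with (9), this shows that for some $c_1,c_2\in(0,1)$,

$$\omega\{T(\theta)-\Lambda(\theta)\}\ge c_1\Lambda(\theta)\{\Lambda(\theta)/n\}^{\delta/\alpha}\quad\text{if }w\ge0\text{ and }\Lambda(\theta)\le c_2n.\tag{10}$$

For $0<y\le c_2n$, put $y^*=y\{1+\omega c_1(y/n)^{\delta/\alpha}\}$. Along rays from the origin, $T$ is non-decreasing and $\Lambda$ is homogeneous. Given $\theta$ with $w>0$, apply (10) at the point of its ray where $\Lambda=y$. We obtain:

- if $\omega=1$, then $T(\theta)<y^*$ implies $\Lambda(\theta)\le y$;
- if $\omega=-1$, then $\Lambda(\theta)\le y$ implies $T(\theta)\le y^*$.

Hölder's inequality and (B4) give $v_0\ge K^{-\alpha q/(q-\alpha)}$. So if $c_0$ is small and $y\le2k$, then $y\le c_2n$ and $y^*<nv_0$. Lemma 3 then yields

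$$\Delta_n\ge\omega\{P_n(\Lambda\le y)-G(y)\}\ge\omega\{B(y^*)-G(y)\}.\tag{11}$$

Take $y=k+1.2\,\omega\sqrt k$, which lies in $[0.15k,2k]$. By (4), $\omega\{B(y)-G(y)\}\ge ck/n$. Moreover $\omega(y^*-y)\ge ck(k/n)^{\delta/\alpha}$, so the lower bound on $B'$ in Lemma 2 gives

$$\omega\{B(y^*)-B(y)\}\ge c\min\{1,\sqrt k\,(k/n)^{\delta/\alpha}\}.$$

Adding these two bounds in (11) proves that $\Delta_n\ge cR_n$. Theorem 2 supplies the upper bound, and the criterion for $\Delta_n\to0$ follows.

For the last assertion, let $D=c_3k(k/n)^{\delta/\alpha}$ and $y=k-\omega D$. If $c_3$ is small, then $\omega(y^*-k)\ge D$. The hypothesis says that $D/\sqrt k\to\infty$. By Chebyshev's inequality, the right side of (11) tends to 1. $\square$

The lower bound uses only the events $\{\Lambda\le y\}$. It therefore also holds for the Kolmogorov distance between the laws of the scalars $\Lambda(\hat\theta_n)$ and $\Lambda(\Theta)$.

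**EXAMPLE 1.** Let the design satisfy (B2) and (B4), and let $k\le c_0n$. For normal noise truncated symmetrically about its mean, (B3) and (B5) hold with $\alpha=\delta=1$. Hence

$$\Delta_n\asymp\min(1,\,p^{3/2}/n),$$

and the Poisson approximation is valid exactly when $p=o(n^{2/3})$.

For Knight's densities, proportional to $(1-t^2)^{\alpha-1}$ on $(-1,1)$, we have $d_s(y)=(1-y/2)^{\alpha-1}-1$ near zero. If $\alpha\ne1$, then $\delta=1$, and the approximation is valid exactly when $p=o(n^{2/(\alpha+2)})$.

For uniform noise the remainder vanishes near the endpoints. One might then expect the approximation to hold for all $p=o(n)$, but it does not.

**THEOREM 4.** *Let the noise be uniform on $(-\gamma_0,\gamma_0)$, assume (B2), and take $\alpha=1$, $\kappa=1/2$ and $a_n=n/\gamma_0$.*

*(a) Suppose that $\|x^Tu\|_q\le K\sqrt q\,\|x^Tu\|_1$ for all $u$ and all $q\ge2$. There is a constant $c=c(K)>0$ such that, for $k\le cn/\sqrt{\log n}$,*

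$$|\Delta_n-d_{TV}(B,G)|\le8n^{-2}.$$

*In this range $\Delta_n\asymp k/n$. If also $k\to\infty$, then $\Delta_n\sim k/(n\sqrt{2\pi e})$.*

*(b) Let $x=(1,g)$ with $g\sim N(0,I_{p-1})$, a design covered by (a). There is an absolute constant $C$ such that $\Delta_n\to1$ whenever $n\to\infty$ and $Cn/\sqrt{\log n}\le k<n$.*

*Proof.* Here $r=1\{t<2n\}$, so

$$h=\Lambda-T=\tfrac12\sum_s\int(w+sx^Tu-2n)_+\,d\mu .\tag{12}$$

(a) By (1), for $w\ge0$ we have

$$h\le(2n)^{1-q}I_q\le2n\,(K\sqrt q\,\Lambda/n)^q.$$

Take $q=\lceil3\log n\rceil$ and use $E\Lambda^q\le(k+q)^q$. If $c$ is small, then $n$ is large, $n\ge6k$, and $K\sqrt q\,(k+q)\le n/e$. Hence $\eta\le2n^{-2}$.

Let $P^*(d\theta)=M(\Lambda(\theta))\,Q(d\theta)$. This is a probability measure, and $d_{TV}(P^*,Q)=d_{TV}(B,G)$. Since $T\le\Lambda$ and $M(y)e^{-y}$ is non-increasing,

$$L_rM(T)\ge M(\Lambda)\,1\{\max_jt_j<2n\}.$$

In (7) we now have $\varphi=1\{t\ge2n\}$, so $\bar Q(\max_jt_j\ge2n)\le2\eta$. As $M\le2$, we obtain $d_{TV}(P_n,P^*)\le4\eta\le8n^{-2}$.

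By Lemma 2, $d_{TV}(B,G)=E\{1-M(\Lambda)\}_+\asymp k/n$. If $k\to\infty$, Stirling's formula and (5) give

$$\log M(k+y\sqrt k)=\frac k{2n}\{1-y^2+o(1)\}$$

locally uniformly in $y$. By (3), the variable $(n/k)\{1-M(\Lambda)\}_+$ is at most $2(\Lambda-k)^2/k$, which is uniformly integrable. Its mean therefore converges to $\frac12E(N^2-1)_+=(2\pi e)^{-1/2}$, where $N$ is standard normal.

(b) Write $U=(U_1,U')$ and $m=\lceil k/100\rceil$. For each sign $s$, take the $m$ constraints of $\Pi$ with that sign and the smallest values of $t$. With probability tending to 1, all of them have $t\le k/40$, and the average of their vectors $g$ has norm at most 11. Averaging these constraints gives

$$W+|U_1|\le k/40+11\|U'\|.$$

On the other hand, $\Lambda(\Theta)\le W+|U_1|+\|U'\|$, and $\Lambda(\Theta)/k\to1$ in probability. Hence $\|U'\|\ge k/13$ with probability tending to 1.

On that event, retain in (12) a sign with $sU_1\ge0$. If $C$ is large enough, then for all large $n$,

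$$\Lambda(\Theta)-T(\Theta)\ge\tfrac n2\,P(N\ge39n/k)\ge\tfrac12n^{3/4}.$$

Thus $Q(T\le k-n^{3/4}/4)\to1$. For this design $v_0=1$, so Lemma 3 and Chebyshev's inequality give $P_n(T\le k-n^{3/4}/4)\to0$. $\square$

## 5 Fixed designs

Now let $x_1,\dots,x_n$ be non-random vectors that span $\mathbb R^p$. Define $\Pi$, $Q$, $\eta$ and $\Delta_n$ as before, with $\mu$ equal to their empirical measure $\mu_n$.

**THEOREM 5.** *Assume (B1) and $n>k$. Then*

$$\Delta_n\le\frac{4^\alpha k(k+1)}{\kappa_*n}+8E\min\Big\{1,\frac{I_{2\alpha}(\Theta)}n\Big\}+8\sqrt\eta .$$

*If (B3) holds and $\mu_n$ satisfies the inequality in (B4) with $q=\max(2\alpha,\alpha+2\delta)$, then*

$$\Delta_n\le C\{k^2/n+\sqrt k\,(k/n)^{\delta/\alpha}\}.$$

*Proof.* Label each constraint by the index $i$ of its design point, so that in $\Pi$ the labels are uniform on $\{1,\dots,n\}$. Parts (a) and (b) of Lemma 1, and hence (8), are unchanged. Let $\Lambda_i$, $T_i$ and $h_i$ be the contributions of label $i$ to $\Lambda$, $T$ and $h$. Let $\mathcal D$ be the set of tuples with distinct labels.

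The argument for Lemma 1(c) shows that the basis of the sample has density

$$1_{\mathcal D}\,L_r\,e^T\prod_{i\text{ not a label of }b}(1-T_i)_+$$

with respect to $\bar Q$. Since $(1-y)_+e^y\ge(1-y^2)_+$, this density is at least $1_{\mathcal D}L_r(1-\sum_iT_i^2)_+$. Therefore

$$\Delta_n\le\bar Q(\mathcal D^c)+\sqrt{8\eta}+E\min\Big(1,\sum_iT_i^2\Big).$$

We have $T_i\le2\Lambda_i+2h_i$, and $\sum_i\Lambda_i^2\le I_{2\alpha}/n$ by Jensen's inequality. Thus $\sum_iT_i^2\le8I_{2\alpha}/n+8h^2$. Also $\min(1,8h^2)\le5(1-e^{-h})$. These bounds account for the last two terms in the theorem.

If two constraints in the basis share a label, they have opposite signs, and their values of $t$ sum to $2W$. Adding constraints to $\Pi$ can only decrease $W$. The Mecke formula therefore gives

$$\bar Q(\mathcal D^c)\le n\cdot\frac{\kappa(1-\kappa)}{n^2}\,E(2W)^{2\alpha}.$$

By (1), $W^\alpha\le\Lambda/\kappa_*$, and $E\Lambda^2=k(k+1)$. This proves the first assertion. The second follows from (9) with $q=2\alpha$ and the bound on $\eta$ in the proof of Theorem 2. $\square$

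Finally, we return to the setting of Knight's theorem. Here $p$ is fixed, and the design points may depend on $n$; his rescaling $C_n^{-1}$ is absorbed into them. Let $Q_\mu$ denote the Poisson law for the design measure $\mu$. A subscript $n$ marks quantities computed with $\mu_n$.

**COROLLARY 1.** *Assume (B1) and the following.*

*(i) $\mu_n\to\mu$ weakly, $\int\|x\|^\alpha d\mu_n\to\int\|x\|^\alpha d\mu<\infty$, and $\mu$ is not concentrated on a proper subspace.*

*(ii) $T_n(\theta)-\Lambda_n(\theta)\to0$ for every $\theta$.*

*(iii) $\int_0^R|r_n(s,t)-1|\,t^{\alpha-1}dt\to0$ for $s=\pm1$ and every $R>0$.*

*(iv) Almost surely, the Poisson program for $\mu$ has a unique maximizer of $w$.*

*Then $d_{TV}(P_n,Q_\mu)\to0$.*

Conditions (i) and (ii) are what Knight's (A1)–(A4) provide, and (iv) is the uniqueness on which his proof relies. Condition (iii) is the density form of his tail condition (6). Some condition of this kind is needed, since discrete noise makes $P_n$ discrete.

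*Proof.* Substituting $t_j=\ell_j(\theta)$ in $\bar Q$, where $\ell_j=\ell_{z_j}$, shows that $Q_\mu$ has density

$$g_\mu(\theta)=\frac{e^{-\Lambda(\theta)}}{k!}\sum_{s_1,\dots,s_k}\int_{\rm admissible}|\det(\ell_1,\dots,\ell_k)|\prod_j\alpha\,\ell_j(\theta)^{\alpha-1}1\{\ell_j(\theta)>0\}\,\kappa_{s_j}\mu(dx_j).$$

For an admissible tuple, duality gives $w=\sum_j\pi_j\ell_j(\theta)$ identically in $\theta$, with $\pi_j\ge0$. If the basis had some $\pi_j=0$, the corresponding edge of the feasible set would consist of maximizers, contrary to (iv). For almost every $\theta$, we may therefore restrict the integral to linearly independent tuples with all $\pi_j>0$.

These tuples are admissible and form an open set, so the restricted integrand is non-negative and lower semicontinuous in $(x_1,\dots,x_k)$. By (i), $\Lambda_n(\theta)\to\Lambda(\theta)$, and the portmanteau theorem gives $\liminf_n g_{\mu_n}\ge g_\mu$ almost everywhere. Scheffé's argument then yields $d_{TV}(Q_{\mu_n},Q_\mu)\to0$.

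By Theorem 5 and dominated convergence, it remains to show that $I_{2\alpha,n}(\theta)/n\to0$ and $h_n(\theta)\to0$ for each $\theta$. By (i), $\|x\|^\alpha$ is uniformly integrable under the $\mu_n$. Hence $\max_i\|x_i\|^\alpha/n\to0$, which gives the first limit. For the second,

$$h_n\le\int_{S(\theta)}|r_n-1|\,d\nu_n=T_n-\Lambda_n+2\int_{S(\theta)}(1-r_n)_+\,d\nu_n .$$

The difference $T_n-\Lambda_n$ tends to zero by (ii). In the last integral, the part with $t\le R$ tends to zero by (iii). By uniform integrability, the part with $t>R$ is small uniformly in $n$ when $R$ is large. $\square$
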